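# The Price of Forgetting: Solving Zero-Sum Games with Better Responses and a Bounded Population

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play and its reinforcement learning descendants solve a game by repeatedly training a new strategy against a mixture of stored ones. In practice, only a limited number of strategies can be stored. This paper determines what that limit costs in symmetric zero-sum games with $n$ strategies and payoffs in $[-1,1]$. Training is modeled by a better-response oracle, which returns an adversarially chosen strategy that beats the given mixture by $\varepsilon$, if one exists. For every fixed $\varepsilon$, all large $n$, and every population size $k=n^{1-\delta}$ between $C_\varepsilon\ln n$ and $n$, the optimal worst-case number of oracle calls needed to reach exploitability below $\varepsilon$ is
$$n^{\Theta\left(1+\sqrt{\delta/\varepsilon}\right)},$$
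with absolute constants in the exponent. The upper bound is attained by a new self-play algorithm. The lower bound applies to every rule for weighting, merging and discarding strategies, even one that knows the game. It does not apply to exact best-response oracles.

## 1 Introduction

Many algorithms for two-player zero-sum games build a solution out of responses. They keep a population of strategies, choose a mixture of its members, and add a strategy that does well against that mixture. Fictitious play (FP; Brown, 1951) uses the uniform mixture of everything played so far. The double oracle algorithm (McMahan et al., 2003) uses an equilibrium of the game restricted to the population. Since responses can be trained by reinforcement learning, this template extends to games far too large to write down (Heinrich et al., 2015; Lanctot et al., 2017).

Reinforcement learning brings two difficulties. Training may produce a winning strategy that is far from the best one, and the population has limited size. Both arise in the work of Cloud, Wang and Kerr (2022) on anticipatory fictitious play (AFP). They observe that AFP amounts to FP with alternate responses discarded, and they find that it outperforms FP on random matrix games. However, the advantage became reliable only after more than a hundred responses, which is more policies than they expected a neural population to hold. This raises a question about the whole template. How much may a population method forget, and how many more responses must it then train?

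We answer this question for symmetric games with $n$ strategies and bounded payoffs, when a response is only guaranteed to win by a margin $\varepsilon$. Let $T$ be the optimal worst-case number of responses for a method that stores $k$ strategies. For fixed $\varepsilon$, large $n$, and $C_\varepsilon\ln n\le k\le n$, we prove that
$$\ln T=\Theta\left(\ln n+\sqrt{\frac{\ln n\,\ln(n/k)}{\varepsilon}}\right).$$

A method that forgets nothing needs only $n$ responses. The formula shows that the count stays polynomial in $n$, with an exponent independent of $\varepsilon$, exactly when $k\ge n^{1-O(\varepsilon)}$. With $k=n^{0.99}$, every method needs $n^{\Omega(1/\sqrt\varepsilon)}$ responses in the worst case. Shrinking the population from there to $C_\varepsilon\ln n$ changes the exponent by at most a constant factor.

### 1.1 Related work

Robinson (1951) proved that FP converges. Its rate can be very slow, even with exact best responses (Daskalakis and Pan, 2014; Wang, 2025; Abernethy et al., 2026). Zhang and Sandholm (2024) showed that double oracle can need exponentially many iterations in the description length of a game. Those counts are at most linear in the number of strategies, whereas ours are powers of that number with unbounded exponent. Hazan and Koren (2016) studied algorithms that have best-response and payoff oracles and may name any strategy. None of these results restricts the population.

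Bounded populations appear in the Nash memory of Ficici and Pollack (2003), in Neural Population Learning (Liu et al., 2022), and in the strategy window of Liu et al. (2026). Oracles that are only required to improve by a margin are used by Balduzzi et al. (2019). We know of no earlier matching bounds for the tradeoff between population size and calls to such an oracle.

The closest algorithmic work is that of Assos et al. (2023). They solve games of sequential dimension $d$ in $\exp(O(d/\varepsilon^2))$ iterations using growing pools of strategies. Our rounds, in which multiplicative weights (Freund and Schapire, 1999) is run over a fixed pool, follow their phases. Kozachinskiy and Steifer (2024) gave a related online learner that deletes hypotheses.

Our proofs use several other known ideas. Trees of time scales are central to work on swap regret and calibration (Dagan et al., 2024; Peng and Rubinstein, 2024; Peng, 2025). Fishelson and Mohri (2026) use harmonic weights and the discrete Hilbert transform for calibration. We also use reservoir sampling and its robustness to adaptive streams (Vitter, 1985; Ben-Eliezer and Yogev, 2020), and random nets (Haussler and Welzl, 1987). The lower bound is in the spirit of pebbling tradeoffs (Lengauer and Tarjan, 1982), and it uses the private-coin equality test of Ambainis (1996) and Babai and Kimmel (1997).

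## 2 Preliminaries

A *symmetric zero-sum game* is a matrix $A\in[-1,1]^{n\times n}$ with $A^\top=-A$. Write $[n]=\{1,\dots,n\}$ and $A(x,y)=x^\top Ay$. We identify a pure strategy $i$ with the $i$th basis vector. A *mixture* is a probability vector. The value of the game is zero, so the *exploitability* of a mixture $x$ is $\max_i A(i,x)$. The symbol $\operatorname{avg}$ denotes a uniform average.

### 2.1 Population methods

A *population method of capacity $k$* starts with a population $P_1$ consisting of one given pure strategy. At step $t$:

1. The method submits a mixture $x_t$ of the members of $P_t$.
2. An *$\varepsilon$-better-response oracle* returns a pure strategy $i_t$ with $A(i_t,x_t)\ge\varepsilon$. If there is none, the run ends, and $x_t$ has exploitability below $\varepsilon$.
3. The method chooses $P_{t+1}\subseteq P_t\cup\{i_t\}$ with $1\le|P_{t+1}|\le k$.

The method may be randomized, may know $A$, and may keep arbitrary records. Capacity limits only the strategies that it can play. The oracle's choice may depend on the entire history, including the population, but not on coins that have yet to be tossed.

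We also consider methods *with distillation*. Their population is a set of at most $k$ mixtures, and $P_{t+1}$ may be chosen from the convex hull of $P_t\cup\{i_t\}$. This models merging several policies into one, as in fictitious self-play (Heinrich et al., 2015).

Let $T(n,k,\varepsilon)$ be the infimum, over methods of capacity $k$, of the worst-case expected number of calls. The worst case is over games, initial strategies and oracles.

For example, $T(n,n,\varepsilon)=n$. Double oracle needs at most $n$ calls, because a strategy that beats an equilibrium of the population must be new. Conversely, let $A(i,j)=\operatorname{sgn}(i-j)$ with initial strategy $1$, and let the oracle return $2,3,\dots,n$ in turn. Then every method, with or without distillation, needs $n$ calls.

**Theorem 1.** *There are absolute constants $c_1,c_2>0$ with the following property. For every $\varepsilon\in(0,1]$ there are $C_\varepsilon$ and $n_\varepsilon$ such that, whenever $n\ge n_\varepsilon$ and $C_\varepsilon\ln n\le k\le n$,*
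$$n^{c_1\kappa}\le T(n,k,\varepsilon)\le n^{c_2\kappa},\qquad\text{where } k=n^{1-\delta}\text{ and }\kappa=\max\bigl\{1,\sqrt{\delta/\varepsilon}\bigr\}.$$
*The same bounds hold when distillation is allowed.*

Section 3 gives the upper bound and Section 4 gives the lower bound.

## 3 Forgetful Self-Play

The simplest way to forget is to keep the $k$ most recent strategies, but this can fail completely. Let $n$ be odd, and let $i$ beat $j$ by $1$ when $i-j \bmod n$ lies in $\{1,\dots,(n-1)/2\}$. If $k\le(n-1)/2$, the oracle can walk around the circle forever, beating the whole population at every step.

Our algorithm, *forgetful self-play*, keeps two kinds of memory. The first is a set of samples from the past at many time scales. The second is a permanent *archive*, holding a random fraction of order $k/n$ of the distinct strategies returned so far. The parameters are
$$\delta'=\max\{\delta,\varepsilon\},\qquad L=\lceil\delta'\ln n\rceil,\qquad D=2\bigl\lceil e^{161/\sqrt{\varepsilon\delta'}}\bigr\rceil,\qquad M=D^2,$$
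$$K=\Bigl\lfloor\frac{k}{4LM}\Bigr\rfloor,\qquad R=\Bigl\lceil\frac{8\ln k}{\varepsilon^2}\Bigr\rceil .$$

A *round* consists of $R$ calls. An *epoch* consists of $M^L$ rounds, which we identify with the leaves $(a_1,\dots,a_L)\in[M]^L$ of a tree, in lexicographic order. The nodes of the tree are the prefixes of these words. An *attempt* consists of $2n$ epochs. For each $(\ell,a)\in[L]\times[M]$ there is a *bank* of $K$ slots, and each slot holds one pure strategy.

**Algorithm 1** (one attempt of forgetful self-play). Empty the archive and fill every slot with any strategy currently held. In each round $(a_1,\dots,a_L)$, let $P$ be the set of strategies in the archive and the slots at the start of the round. Keep $P$ until the round ends, and repeat the following $R$ times.

1. Submit the mixture on $P$ with weights proportional to $\exp\bigl(-\frac\varepsilon2\sum_{i'}A(i',j)\bigr)$, $j\in P$. The sum is over the earlier responses $i'$ of this round. Let $i$ be the new response.
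2. If $i$ has not been returned before in this attempt, add it to the archive with probability $k/(8n)$. If this would make the archive larger than $k/2$, abandon the attempt.
3. For each $\ell\in[L]$, suppose $i$ is the $s$th response below the node $(a_1,\dots,a_\ell)$ in this epoch. Overwrite each slot of bank $(\ell,a_\ell)$ by $i$ with probability $1/s$.

All coins are independent, and attempts are repeated until the run ends. The archive holds at most $k/2$ strategies. The slots hold at most $k/4$, as do their contents at the start of the round. So the capacity is respected.

**Proposition 1.** *Under the hypotheses of Theorem 1, each attempt of Algorithm 1 ends the run with probability at least $1/4$, for every game and every $\varepsilon$-better-response oracle. The expected number of calls is at most $n^{652\kappa}$.*

*Proof.* (Idea) Suppose the oracle survives for $T$ rounds. Then the average response of each stretch of time beats nearly all the strategies used in the preceding stretches, by a margin of order $\varepsilon$. By skew-symmetry, this margin must come from strategies that were themselves recently unbeaten.

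The margin is therefore at most a product of two quantities. One is the weight that the responses put on such strategies. The other is the distance that the responses move between the time when such a strategy wins and the time when it loses. Each quantity is paid for from an entropy budget shared among about $\ln T$ time scales. The budget for movement is $\ln n$, by an inequality for the Hilbert transform. The budget for weight is only about $\ln(n/k)$, because the archive leaves only about $n/k$ known strategies unbeaten at any moment. This gives
$$\varepsilon\lesssim\frac{\ln n}{\ln T}\cdot\frac{\ln(n/k)}{\ln T}.$$
Appendix A contains the full proof. ∎

**Remark.** If the method knows $A$, randomness is unnecessary. An interaction of bounded length is a game of perfect information. By backward induction, either some deterministic method ends the run within the length of one attempt, or some oracle survives that long against every sequence of choices. Proposition 1 excludes the second case. So Theorem 1 also holds for deterministic methods.

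## 4 A hard class of normal form games

The transitive game of Section 2.1 is a ladder, which the oracle climbs one rung at a time. It can be climbed only once if the method keeps its top rung. Our hard games contain more ladders than the method can keep track of, so that forgotten ladders can be climbed again.

**Proposition 2.** *Fix integers $c,G\ge1$, and let $\theta=1/(128c^2G^3)$. For every sufficiently large $m$ there is a symmetric game with at most $2cG\,m^{c+1}$ strategies, and an initial strategy, with the following property. For every $0<\varepsilon\le1/(64cG^2)$, some $\varepsilon$-better-response oracle forces every method of capacity $k<\theta\,(m/2c)^c$ to make at least $(m/2)^{cG}$ calls. This holds for every outcome of the method's coins, and also with distillation.*

*Proof.* (Sketch) Arrange ladders of $m$ rungs in $B=cG$ levels, with $m^c$ ladders on each level below the first. Each rung points to a ladder on the next level. The oracle keeps one current rung per level and advances these rungs like an odometer. It skips any rung that leads toward too many ladders that the method remembers.

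Responding with the current rungs alone would give a margin of order $1/B^2$. To improve this, we add *relay* strategies, each carrying compressed descriptions of $c$ current rungs. Relays multiply the effect of every level by $c$. Their payoffs against one another are chosen so that storing a relay is of no use to the method. The margin becomes of order $c/B^2$. Appendix B contains the full proof. ∎

*Proof of Theorem 1.* Proposition 1 gives the upper bound. If $\kappa<12$, the lower bound follows from $T\ge n$.

Otherwise, put $c=\lceil1/\delta\rceil\le2/\delta$ and $G=\lfloor\kappa/12\rfloor\ge\kappa/24$. Then $64cG^2\le1/\varepsilon$. For fixed $\varepsilon$, only finitely many pairs $(c,G)$ arise, so the estimates below are uniform in $k$.

Let $m=\lfloor(n/(2cG))^{1/(c+1)}\rfloor$. Pad the game of Proposition 2 to $n$ strategies with strategies that the oracle never returns. We have $k\le n^{1-1/c}$, while $\theta(m/2c)^c$ has order $n^{1-1/(c+1)}$. So Proposition 2 applies for large $n$. Its bound $(m/2)^{cG}$ has order $n^{cG/(c+1)}\ge n^{G/2}$, and hence exceeds $n^{G/3}\ge n^{\kappa/72}$ for large $n$. ∎

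**Table 1.** Optimal number of better-response calls, for fixed $\varepsilon$ and large $n$.

| Capacity $k$ | Calls | Conditions |
|---|---|---|
| $n$ | $n$ | |
| $n^{1-\delta}$ with $\delta\le\varepsilon$ | $n^{\Theta(1)}$ | $k\ge C_\varepsilon\ln n$ |
| $n^{1-\delta}$ with $\delta\ge\varepsilon$ | $n^{\Theta(\sqrt{\delta/\varepsilon})}$ | $k\ge C_\varepsilon\ln n$ |
| between $C_\varepsilon\ln n$ and $n^{0.99}$ | $n^{\Theta(1/\sqrt\varepsilon)}$ | |
| at most $\frac12\log_2n$ | infinite | no distillation |

The last row is classical. For large $n$ there are tournaments in which every set of at most $\frac12\log_2n$ players is beaten by a single player (Erdős, 1963). Thus, without distillation, the range of $k$ in Theorem 1 is best possible apart from the value of $C_\varepsilon$.

The lower bound uses the oracle's freedom to return a winning strategy that is not the best one. It makes no claim about exact or nearly exact best responses.

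## 5 Application to reinforcement learning

In population-based reinforcement learning, a pure strategy is a policy and a call is a training run against a distribution of opponents. The capacity is the number of policies that can be stored. A better-response oracle models training that stops once the learner reaches a target return.

The proof of Proposition 1 uses only two facts about the trainer: its outputs lie in a fixed set of $n$ policies, and each has earned at least $\varepsilon$. So, with exact payoff evaluations, any such trainer fails to reach the target within the stated expected number of runs. If the trainer always comes within $\xi$ of a best response, the final mixture has exploitability below $\varepsilon+\xi$.

FP, AFP and double oracle differ in how they choose opponents. Proposition 2 shows that, in the worst case, no choice of opponents, eviction rule or distillation schedule compensates for a small population when training is only guaranteed to reach the target. These are asymptotic results. The constants in Algorithm 1 are far too large for direct use, and we report no experiments.

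## 6 Conclusion

We determined the tradeoff between population size and the number of better responses needed to solve a symmetric zero-sum game, for fixed accuracy and large games, up to constant factors in the exponent. The margin that an oracle can sustain is governed by a product of two entropy budgets, and a larger population reduces one of them. Natural next steps are to find the leading constant in the exponent and to treat accuracies that shrink with the size of the game.

## References

Abernethy, J., Lazarsfeld, J., and Wibisono, A. (2026). Arbitrarily slow polynomial convergence of fictitious play. arXiv:2610.08768.

Ambainis, A. (1996). Communication complexity in a 3-computer model. *Algorithmica*, 16.

Assos, A., Attias, I., Dagan, Y., Daskalakis, C., and Fishelson, M. (2023). Online learning and solving infinite games with an ERM oracle. arXiv:2307.01689.

Azuma, K. (1967). Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19.

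Babai, L. and Kimmel, P. (1997). Randomized simultaneous messages: solution of a problem of Yao in communication complexity. *CCC*.

Balduzzi, D., et al. (2019). Open-ended learning in symmetric zero-sum games. *ICML*.

Ben-Eliezer, O. and Yogev, E. (2020). The adversarial robustness of sampling. *PODS*.

Brown, G. W. (1951). Iterative solution of games by fictitious play. In *Activity Analysis of Production and Allocation*.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Cloud, A., Wang, A., and Kerr, W. (2022). Anticipatory fictitious play. arXiv:2212.09941.

Dagan, Y., Daskalakis, C., Fishelson, M., and Golowich, N. (2024). From external to swap regret 2.0. *STOC*.

Daskalakis, C. and Pan, Q. (2014). A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*.

Erdős, P. (1963). On a problem in graph theory. *Mathematical Gazette*, 47.

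Ficici, S. and Pollack, J. (2003). A game-theoretic memory mechanism for coevolution. *GECCO*.

Fishelson, M. and Mohri, M. (2026). High-dimensional online calibration from harmonic weights. arXiv:2610.07740.

Freund, Y. and Schapire, R. (1999). Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29.

Haussler, D. and Welzl, E. (1987). $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2.

Hazan, E. and Koren, T. (2016). The computational power of optimization in online learning. *STOC*.

Heinrich, J., Lanctot, M., and Silver, D. (2015). Fictitious self-play in extensive-form games. *ICML*.

Kozachinskiy, A. and Steifer, T. (2024). Simple online learning with consistent oracle. *COLT*.

Lanctot, M., et al. (2017). A unified game-theoretic approach to multiagent reinforcement learning. *NeurIPS*.

Lengauer, T. and Tarjan, R. (1982). Asymptotically tight bounds on time-space trade-offs in a pebble game. *Journal of the ACM*, 29.

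Liu, S., Marris, L., Hennes, D., Merel, J., Heess, N., and Graepel, T. (2022). NeuPL: Neural population learning. *ICLR*.

Liu, Y., Liu, S., Luo, W., Xiang, L., and He, Z. (2026). Simulation-free PSRO: Removing game simulation from policy space response oracles. arXiv:2601.05279.

McMahan, H. B., Gordon, G., and Blum, A. (2003). Planning in the presence of cost functions controlled by an adversary. *ICML*.

Peng, B. (2025). High dimensional online calibration in polynomial time. arXiv preprint.

Peng, B. and Rubinstein, A. (2024). Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*.

Robinson, J. (1951). An iterative method of solving a game. *Annals of Mathematics*, 54.

Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. (1998). Boosting the margin. *Annals of Statistics*, 26.

Vitter, J. (1985). Random sampling with a reservoir. *ACM Transactions on Mathematical Software*, 11.

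Wang, Y. (2025). Tie-breaking agnostic lower bound for fictitious play. arXiv:2507.09902.

Zhang, B. H. and Sandholm, T. (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797.

Zygmund, A. (1959). *Trigonometric Series*. Cambridge University Press.

# Appendix

## A Proof of Proposition 1

Given a number $N\ge1$, define two convex functions of a mixture $\nu$:
$$\Phi(\nu)=\sum_j\nu(j)\ln\nu(j),\qquad\Psi(\nu)=\sum_j\Bigl(\nu(j)+\frac1N\Bigr)\ln\bigl(1+N\nu(j)\bigr).$$
They satisfy
$$-\ln n\le\Phi\le0,\qquad0\le\Psi\le1+\ln(1+N).\tag{1}$$
For a finite list of mixtures $(\nu_a)$ with mean $\bar\nu$, put
$$I=\operatorname{avg}_a\Phi(\nu_a)-\Phi(\bar\nu)\ge0,\qquad J=\operatorname{avg}_a\Psi(\nu_a)-\Psi(\bar\nu)\ge0.$$

The first lemma is a discrete form of the $L\log L$ inequality for the Hilbert transform (Zygmund, 1959). We include a short proof.

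**Lemma 1.** *For any mixtures $\nu_1,\dots,\nu_D$,*
$$\operatorname{avg}_a\Bigl\|\sum_{b\ne a}\frac{\nu_b}{a-b}\Bigr\|_1\le4I+24.$$

*Proof.* For $g:[D]\to[-1,1]$, write $Hg(a)=\sum_{b\ne a}g(b)/(a-b)$. Put $\alpha_b=(2+g(b))/4\in[\frac14,\frac34]$. The partial fraction expansion
$$\prod_b\Bigl(1+\frac{\alpha_b}{z-b}\Bigr)=1+\sum_a\frac{\rho(a)}{z-a}$$
has coefficients
$$\rho(a)=\alpha_a\prod_{b\ne a}\Bigl(1+\frac{\alpha_b}{a-b}\Bigr)>0.$$
Comparing the coefficients of $1/z$ at infinity gives $\sum_a\rho(a)=\sum_a\alpha_a\le D$.

For $x\ge-\frac34$ we have $\ln(1+x)\ge x-2x^2$. Since $\ln4+2\cdot\frac9{16}\cdot\frac{\pi^2}3<6$, it follows that
$$\ln\rho(a)\ge\tfrac12H\mathbf 1(a)+\tfrac14Hg(a)-6.\tag{2}$$

For each strategy $j$, choose $g_j(a)=-\operatorname{sgn}\sum_{b\ne a}\nu_b(j)/(a-b)$, and let $\rho_j$ be the corresponding coefficients. The kernel $1/(a-b)$ is antisymmetric. Therefore the quantity to be bounded equals $\operatorname{avg}_a\sum_j\nu_a(j)Hg_j(a)$, and $\sum_aH\mathbf 1(a)=0$. By (2), that quantity is at most
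$$24+4\operatorname{avg}_a\sum_j\nu_a(j)\ln\rho_j(a).$$
Finally, Jensen's inequality, applied to the terms with $\nu_a(j)>0$, gives
$$\operatorname{avg}_a\sum_j\nu_a(j)\ln\rho_j(a)-I=\operatorname{avg}_a\sum_j\nu_a(j)\ln\frac{\rho_j(a)\bar\nu(j)}{\nu_a(j)}\le\ln\sum_j\bar\nu(j)\operatorname{avg}_a\rho_j(a)\le0.\qquad∎$$

The next lemma bounds the margin by a product of the two entropy increments.

**Lemma 2.** *Let $0<\gamma\le1$, let $D\ge4$ be even, and let $M=D^2$. Let $\nu_1,\dots,\nu_M$ be mixtures supported on $Y\subseteq[n]$, and put $U_a=\{j\in Y:A(\nu_a,j)<\gamma\}$. Suppose that*
$$\sum_{1\le b<a\le M}\nu_b(U_a)\le\frac\gamma6\qquad\text{and}\qquad\Bigl|\bigcup_aU_a\Bigr|\le N.$$
*Then $\gamma\ln^2(D/2)\le32(I+6)(J+2)$.*

*Proof.* Split $[M]$ into $D$ blocks of $D$ consecutive indices. For $j\in Y$, let $\tau(j)$ be the last $a$ with $j\in U_a$, or $0$ if there is none. For a block $S$, let $E_S=\{j\in Y:\tau(j)\in S\}$ and $\nu_S=\operatorname{avg}_{a\in S}\nu_a$. The sets $E_S$ are disjoint and have at most $N$ elements in total.

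For $a\in S$, define
$$y_a^-=\sum_{b\in S,\,b<a}\frac{\nu_b}{a-b},\qquad y_a^+=\sum_{b\in S,\,b>a}\frac{\nu_b}{b-a},$$
and put $W_a=\|y_a^-\|_1$, $h_a=\|y_a^--y_a^+\|_1$ and $\beta_a=\nu_a(E_S)$.

For $b<a$ we have $A(\nu_a,\nu_b)\ge\gamma-2\nu_b(U_a)\ge2\gamma/3$. Hence $A(\nu_a,y_a^-)\ge2\gamma W_a/3$. To bound the same payoff from above, divide the strategies $j\in Y$ into three classes.

- If $\tau(j)$ precedes $S$, then $A(j,\nu_b)<0$ for all $b\in S$, so $A(j,y_a^-)\le0$.
- If $\tau(j)>a$, use $A(j,y_a^-)\le W_a$. These strategies have $\nu_a$-mass at most $\sum_{a'>a}\nu_a(U_{a'})\le\gamma/6$.
- If $\tau(j)\in S$ and $\tau(j)\le a$, then $A(j,y_a^+)\le0$, so $A(j,y_a^-)\le A(j,y_a^--y_a^+)\le h_a$. These strategies have $\nu_a$-mass at most $\beta_a$.

Combining the two bounds gives $\beta_ah_a\ge\gamma W_a/2$. In the second half of each block, $W_a\ge\ln(D/2)$. By Cauchy–Schwarz,
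$$(\operatorname{avg}_a\beta_a)(\operatorname{avg}_ah_a)\ge\Bigl(\operatorname{avg}_a\sqrt{\beta_ah_a}\Bigr)^2\ge\frac\gamma8\ln(D/2).\tag{3}$$

Apply Lemma 1 within each block. Since $\operatorname{avg}_S\Phi(\nu_S)\ge\Phi(\bar\nu)$, we obtain $\operatorname{avg}_ah_a\le4I+24$.

For the other factor, let $p_S(j)=\nu_S(j)+1/N$ and $q(j)=\bar\nu(j)+1/N$. These vectors have equal sums, and $q=\operatorname{avg}_Sp_S$. By convexity,
$$J\ge\operatorname{avg}_S\Psi(\nu_S)-\Psi(\bar\nu)=\operatorname{avg}_S\sum_j\Bigl(p_S(j)\ln\frac{p_S(j)}{q(j)}-p_S(j)+q(j)\Bigr).$$
For positive numbers $p,q$ and any real $f$, we have $p\ln(p/q)-p+q\ge pf-q(e^f-1)$. Take $f=\ln D$ on $E_S$ and $f=0$ elsewhere. As there are $D$ blocks,
$$J\ge\ln D\cdot\operatorname{avg}_S\nu_S(E_S)-\sum_Sq(E_S)\ge\ln D\cdot\operatorname{avg}_a\beta_a-2.$$
Thus $\operatorname{avg}_a\beta_a\le(J+2)/\ln D$. Substituting both estimates into (3) proves the lemma. ∎

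We next show that the slots remain representative even though the oracle sees them. Let $k_0=LMK$ be the number of slots, and let $X^h$ be the content of slot $h$. Give each slot a *shadow* mixture $y^h$, initially equal to $X^h$. Whenever the slot is to be overwritten by a response $i$ with probability $\lambda$, replace $y^h$ by $(1-\lambda)y^h+\lambda i$, whatever the outcome of the coin. For a function $\chi$ on $[n]$, write $\chi(y)$ for its mean under $y$.

If an attempt stops early, continue it fictitiously with a constant response, so that these variables are defined at every step.

**Lemma 3.** *Let $\mathcal F$ be a fixed finite family of functions $[n]\to[0,1]$. At any fixed step of an attempt,*
$$\mathbb E\max_{\chi\in\mathcal F}\operatorname{avg}_h\bigl(\chi(y^h)-\chi(X^h)\bigr)\le\sqrt{\frac{2\ln|\mathcal F|}{k_0}}.$$

*Proof.* Fix $\chi$, and let $d_h=\chi(y^h)-\chi(X^h)\in[-1,1]$. These differences are initially zero. Given the history and the current response, their updated values are independent and have means $(1-\lambda_h)d_h$. Here the overwrite probabilities $\lambda_h$ depend only on the step number. By induction, $\mathbb E\prod_{h\in S}d_h=0$ at every step, for every nonempty set $S$ of slots.

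Following Azuma (1967), use $e^{sd}\le\cosh s+d\sinh s$ and expand the product. This gives
$$\mathbb E\exp\Bigl(s\sum_hd_h\Bigr)\le(\cosh s)^{k_0}\le e^{k_0s^2/2}.$$
So the expected maximum of $\sum_hd_h$ over $\mathcal F$ is at most $(\ln|\mathcal F|)/s+k_0s/2$ for every $s>0$. Optimize over $s$. ∎

*Proof of Proposition 1.* Set
$$\gamma=\frac\varepsilon8,\qquad\zeta=\frac{\gamma^2}{192M^2},\qquad Q=\Bigl\lceil\frac{2\ln(1/\zeta)}{\gamma^2}\Bigr\rceil,$$
$$N_0=\Bigl\lceil\frac{8n}k(R+1)\ln n\Bigr\rceil,\qquad N=\frac{2MN_0}\gamma.$$
Since $\varepsilon\le\delta'\le1$, the numbers $M$, $1/\zeta$ and $Q$ are bounded in terms of $\varepsilon$. Choose $C_\varepsilon$ so that $k\ge C_\varepsilon\ln n$ implies $K\ge1$ and
$$k_0\ge k/8\ge128(Q+1)\zeta^{-2}\ln n.\tag{4}$$
Also $N=O_\varepsilon(n^\delta\ln^2n)$. So for $n\ge n_\varepsilon$ we have
$$1+\ln(1+N)\le(\delta+\varepsilon)\ln n\le2L.\tag{5}$$

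**Step 1: three likely events.** Let $\mathcal F$ consist of the zero function and the indicators of the sets $\{j:\operatorname{avg}_qA(i_q,j)<3\gamma\}$, for $(i_1,\dots,i_Q)\in[n]^Q$. Let $Z_r\ge0$ be the maximum in Lemma 3 at the start of round $r$. By (4), $\mathbb EZ_r\le\zeta/8$. Consider the following events.

- (E1) At most $k/2$ archive coins succeed.
- (E2) The average of $Z_r$ over the attempt is at most $\zeta/2$.
- (E3) For no $(i_1,\dots,i_R)\in[n]^R$ does the oracle return $N_0$ distinct members of $\{j:\operatorname{avg}_qA(i_q,j)<2\gamma\}$ with the first $N_0$ of them all refused by the archive.

At most $n$ archive coins are tossed. By Markov's inequality, (E1) and (E2) each fail with probability at most $1/4$. Each archive coin is tossed after its strategy is returned, so (E3) fails with probability at most $n^R(1-k/(8n))^{N_0}\le1/n$. For $n\ge4$, all three events hold with probability at least $1/4$.

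Suppose they hold. By (E1), the attempt is not abandoned. We assume that the oracle answers all of its calls and derive a contradiction.

At most $n$ of the $2n$ epochs contain the first appearance of a response. By (E2), one of the remaining epochs has $\operatorname{avg}_rZ_r\le\zeta$. Fix this epoch, and let $Y$ be the set of strategies returned before it in the attempt. For a node $u$, let $\nu_u$ be the empirical distribution of the responses below $u$. It is supported on $Y$.

**Step 2: each round leaves few strategies unbeaten.** Exponential weights with rate $s$, run for $R$ steps on at most $k$ actions with losses in $[-1,1]$, has regret at most $(\ln k)/s+sR/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $s=\varepsilon/2$ and our $R$, this is at most $\varepsilon R/2$. Every response wins by at least $\varepsilon$. Hence, for each round $r$ and its pool $P$,
$$A(\nu_r,j)\ge\varepsilon/2=4\gamma\qquad\text{for all }j\in P.\tag{6}$$

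Let $V_r=\{j\in Y:A(\nu_r,j)<2\gamma\}$. By (6), every member of $V_r$ was refused by the archive. So (E3) gives $|V_r|<N_0$.

We bound the mass of $V_r$ by a sampling argument from Schapire et al. (1998). Let $\psi(j)$ be the probability that $Q$ independent draws from $\nu_r$ earn less than $3\gamma$ on average against $j$. Then $\psi$ is a convex combination of members of $\mathcal F$. By Hoeffding's inequality and (6), $\psi\le\zeta$ on $P$ and $\psi\ge1-\zeta\ge\frac12$ on $V_r$. Therefore the shadows at the start of the round satisfy
$$\operatorname{avg}_hy^h(V_r)\le2\operatorname{avg}_h\psi(y^h)\le2(\zeta+Z_r).$$
If $r=(a_1,\dots,a_L)$ and $b<a_\ell$, then every shadow in bank $(\ell,b)$ equals $\nu_{(a_1,\dots,a_{\ell-1},b)}$. Consequently,
$$\frac1L\sum_{\ell=1}^L\sum_{b<a_\ell}\nu_{(a_1,\dots,a_{\ell-1},b)}(V_r)\le2M(\zeta+Z_r).\tag{7}$$

**Step 3: from rounds to nodes.** For a node $v$, let $U_v=\{j\in Y:A(\nu_v,j)<\gamma\}$. Suppose $j\in U_v$ lies in $V_r$ for a fraction $\varphi$ of the rounds below $v$. Then $\gamma>2\gamma(1-\varphi)-\varphi$, so $\varphi\ge\gamma/2$. In other words,
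$$\mathbf 1_{U_v}\le\frac2\gamma\operatorname{avg}_{r\text{ below }v}\mathbf 1_{V_r}.\tag{8}$$
In particular, $|U_v|\le2N_0/\gamma$. So the children $u1,\dots,uM$ of any internal node $u$ satisfy $|\bigcup_aU_{ua}|\le N$.

Let $e(u)=\sum_{1\le b<a\le M}\nu_{ub}(U_{ua})$. Let $I(u)$ and $J(u)$ be the quantities $I$ and $J$ for the list $\nu_{u1},\dots,\nu_{uM}$. Choose a depth uniformly from $\{0,\dots,L-1\}$, and then choose a node $u$ uniformly at that depth. By (7) and (8),
$$\mathbb E_ue(u)\le\frac{2M}\gamma\cdot2M\bigl(\zeta+\operatorname{avg}_rZ_r\bigr)\le\frac{8M^2\zeta}\gamma=\frac\gamma{24}.$$
The averages of $I(u)$ and $J(u)$ telescope across depths. By (1) and (5),
$$\mathbb E_uI(u)\le\frac{\ln n}L\le\frac1{\delta'},\qquad\mathbb E_uJ(u)\le2.$$

By Markov's inequality, some node has $e(u)\le\gamma/6$, $I(u)\le4/\delta'$ and $J(u)\le8$. Lemma 2 then gives $\gamma\ln^2(D/2)\le3200/\delta'$. That is, $\ln(D/2)\le160/\sqrt{\varepsilon\delta'}$, which contradicts the choice of $D$.

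**Step 4: the number of calls.** Each attempt therefore ends the run with probability at least $1/4$, whatever happened before it. The expected number of calls is at most $8nRM^L$. For large $n$ we have $8nR\le n^2$ and $L\le2\delta'\ln n$. Also $\ln M\le325/\sqrt{\varepsilon\delta'}$. Since $\kappa=\sqrt{\delta'/\varepsilon}\ge1$, the expected number of calls is at most $n^{2+650\kappa}\le n^{652\kappa}$. ∎

## B Proof of Proposition 2

Put $B=cG$ and $\eta=1/(12B)$, so that $\theta=1/(128B^2G)$.

### B.1 Ladders

A *ladder* is a pair $(b,w)$, with a *level* $b\in[B]$ and an *address* $w\in[m]^c$. On level $1$ we keep only one ladder, the *root*, with address $(1,\dots,1)$. The *rungs* of $(b,w)$ are the triples $(b,w,v)$ with $v\in[m]$, ordered by $v$.

For a rung $(b,w,v)$, write $w^+=(w_2,\dots,w_c,v)$. If $b<B$, the rung *points to* the ladder $(b+1,w^+)$, which we call a *child* of $(b,w)$. For $d\le c$, different sequences of $d$ pointers from the same ladder lead to different ladders.

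Define a skew-symmetric function on rungs by
$$A_0(s,s')=\begin{cases}\operatorname{sgn}(v-v')&\text{if }s,s'\text{ are rungs }v,v'\text{ of the same ladder},\\-1&\text{if }s\text{ points to the ladder of }s',\\+1&\text{if }s'\text{ points to the ladder of }s,\\0&\text{otherwise.}\end{cases}$$

A *stack* is a sequence of rungs $s_1,\dots,s_B$ in which $s_b$ has level $b$ and, for $b<B$, points to the ladder of $s_{b+1}$. Its *open rungs* are $s_B$ itself and, for each $b$, the rungs above $s_b$ on the same ladder. Let $\phi(j)=1$ if $j$ is a rung of the root, and $\phi(j)=0$ otherwise.

**Lemma 4.** *For every stack and every rung $j$ that is not open, $\sum_bA_0(s_b,j)\ge\phi(j)$.*

*Proof.* Let $j$ have level $b$. If $j$ is not on the ladder of $s_b$, then $b\ge2$ and no term of the sum is negative.

Otherwise, either $j$ is below $s_b$, so that $A_0(s_b,j)=1$, or $j=s_b$ with $b<B$, so that $A_0(s_{b+1},j)=1$. The only negative term is $A_0(s_{b-1},j)=-1$, and it is absent when $b=1$. ∎

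### B.2 Sketches

We compress addresses with the row-and-column equality test (Ambainis, 1996; Babai and Kimmel, 1997). Let $\ell=\lceil2\eta^{-1}\sqrt{c\ln m}\rceil$. Assign to each address an $\ell\times\ell$ array over an alphabet of $2/\eta$ symbols, so that the arrays of distinct addresses agree in at most an $\eta$ fraction of the cells. Such arrays exist. By Hoeffding's inequality, two random arrays fail the condition with probability at most $e^{-\ell^2\eta^2/2}\le m^{-2c}$, and there are fewer than $m^{2c}$ pairs.

A *fingerprint* of an address consists of a uniformly random row and a uniformly random column of its array, together with their indices. For fingerprints $f,f'$, let $\operatorname{Eq}(f,f')$ be the average of two indicators. The first says that the row of $f$ and the column of $f'$ agree in the cell where they cross. The second says the same with $f$ and $f'$ exchanged.

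Thus $\operatorname{Eq}$ is symmetric and takes values in $[0,1]$. For independent fingerprints of $w$ and $w'$, its mean is $1$ if $w=w'$, and at most $\eta$ otherwise. For fixed $c$ and $G$, the number $F$ of possible fingerprints satisfies
$$F\le\ell^2(2/\eta)^{2\ell}=e^{O(\sqrt{\ln m})}.$$

A *sketch* of level $b$ is a tuple $\sigma=(b,f,v,f^+)$, where $v\in[m]$ and $f,f^+$ are possible fingerprints. Define
$$\Gamma(\sigma,\sigma')=\begin{cases}\operatorname{Eq}(f,f')\operatorname{sgn}(v-v')&\text{if }b'=b,\\-\operatorname{Eq}(f^+,f')&\text{if }b'=b+1,\\\operatorname{Eq}(f,f'^{+})&\text{if }b'=b-1,\\0&\text{otherwise.}\end{cases}$$
This function is skew-symmetric. Extend it bilinearly to vectors indexed by sketches.

For a rung $s=(b,w,v)$, let $z_s$ be the distribution of the sketch $(b,f,v,f^+)$ in which $f$ and $f^+$ are independent fingerprints of $w$ and $w^+$. Then
$$|\Gamma(z_s,z_{s'})-A_0(s,s')|\le\eta,\tag{9}$$
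and both terms vanish unless the levels of $s$ and $s'$ differ by at most one.

### B.3 The game

Divide the levels into $G$ groups of $c$ consecutive levels. A *relay* $r$ consists of a group together with one sketch for each level in that group. Let $z_r$ be the sum of the basis vectors of its $c$ sketches, and put $\phi(r)=0$.

The pure strategies of the game are the rungs and the relays. There are at most $Bm^{c+1}$ rungs and $G(mF^2)^c$ relays. For large $m$ we have $F^{2c}\le m$, so there are at most $2Bm^{c+1}$ strategies. The initial strategy is the lowest rung of the root. The payoffs are
$$A(i,j)=\frac14\left[\omega(i,j)\,\Gamma(z_i,z_j)+\frac{\phi(i)-\phi(j)}{2G}\right],$$
where
$$\omega(i,j)=\begin{cases}0&\text{for two rungs},\\1&\text{for a rung and a relay},\\-1/c&\text{for two relays.}\end{cases}$$
This matrix is skew-symmetric. A sketch interacts with at most three levels, so $|\Gamma(z_i,z_j)|$ is at most $3$ for a rung and a relay, and at most $3c$ for two relays. Hence $|A(i,j)|\le1$.

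**Lemma 5.** *For every stack there is a mixture $\mu$, supported on relays and on the rungs of the stack, such that $A(\mu,j)\ge1/(32BG)$ for every strategy $j$ that is not an open rung.*

*Proof.* Give each $s_b$ probability $1/(2B)$. With the remaining probability $\frac12$, choose a group uniformly and form a relay by drawing a sketch from $z_{s_b}$ for each level $b$ in that group. Put $z=\sum_bz_{s_b}$. Then
$$\sum_{\text{rungs }i}\mu(i)z_i=\frac z{2B},\qquad\sum_{\text{relays }i}\mu(i)z_i=\frac z{2G},\qquad\sum_i\mu(i)\phi(i)=\frac1{2B}.$$

If $j$ is any relay, the two sketch terms cancel because $B=cG$:
$$4A(\mu,j)=\frac{\Gamma(z,z_j)}{2B}-\frac{\Gamma(z,z_j)}{2Gc}+\frac1{4BG}=\frac1{4BG}.$$

If $j$ is a rung that is not open, then Lemma 4 and (9) give $\Gamma(z,z_j)\ge\phi(j)-3\eta$. Therefore
$$4A(\mu,j)=\frac{\Gamma(z,z_j)-\phi(j)}{2G}+\frac1{4BG}\ge\frac1{4BG}-\frac{3\eta}{2G}=\frac1{8BG}.\qquad∎$$

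### B.4 The oracle

We allow distillation, so the members of the population are mixtures. Call a stack *safe* if, on each of its $B$ ladders, every member of the population gives the open rungs total mass at most $\theta$. If the stack is safe, then Lemma 5 shows that every possible query $x$ satisfies
$$A(\mu,x)\ge\frac1{32BG}-2B\theta=\frac1{64cG^2}\ge\varepsilon.$$
So the oracle can answer with a relay or a rung of the stack. It remains to supply a safe stack for each of $(m/2)^B$ calls.

We will use the following fact, which holds because new members of the population are convex combinations of old members and the latest response.

> (∗) If every member of the population gives a set mass at most $\theta$, then this remains true until the oracle returns an element of that set.

Call a ladder *occupied* if some member of the population gives its rungs total mass greater than $\theta$. Put $q=m/(2c)$. At most $k/\theta<q^c$ ladders are occupied at any time.

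Let $o_d(\lambda)$ be the number of occupied ladders reached from a ladder $\lambda$ by following exactly $d$ pointers. This is zero if there are fewer than $d$ levels below $\lambda$. Call $\lambda$ *clean* if $o_d(\lambda)<q^d$ for all $0\le d<c$. The case $d=0$ says that $\lambda$ itself is unoccupied.

**Lemma 6.** *A clean ladder on a level $b<B$ has more than $m/2$ clean children. If $B>1$, so does the root at the first call.*

*Proof.* In both cases $o_d(\lambda)<q^d$ for $1\le d\le c$, where the case $d=c$ follows from the bound on the total number of occupied ladders. For $0\le d<c$, the ladders at distance $d$ from different children are distinct. Hence
$$\sum_{\text{children }\lambda'}o_d(\lambda')=o_{d+1}(\lambda)<q^{d+1}.$$
So fewer than $q$ children have $o_d(\lambda')\ge q^d$. Summing over $d$, fewer than $cq=m/2$ children fail to be clean. ∎

The oracle runs the following recursive procedure, beginning at the root. It pauses after each answer and resumes when the next query arrives, so every inspection concerns the current population.

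**Visit$(\lambda)$**, for a ladder $\lambda$ on level $b$:

- If $b<B$, list the rungs of $\lambda$ that now point to clean children. For each listed rung, in increasing order, set $s_b$ to that rung and visit the child to which it points.
- If $b=B$, then for $v=2,\dots,m$, set $s_B$ to rung $v$ of $\lambda$ and answer one query, using a relay or a rung of the current stack.

We verify inductively that every ladder other than the root is clean when its visit begins, and that the stack is safe at every answer.

First consider the listed children of a ladder $\lambda$ on level $b$. While one child is being visited, every rung returned on a level greater than $b$ lies on that child or on a ladder reachable from it. No such ladder is at distance less than $c$ from another child of $\lambda$, since different sequences of at most $c$ pointers from $\lambda$ lead to different ladders. By (∗), the other listed children stay clean until their turns.

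Next consider safety. When a visit to a ladder $\lambda$ on level $b$ begins, every member of the population gives the rungs $2,\dots,m$ of $\lambda$ total mass at most $\theta$. This holds for the root by the choice of the initial strategy, and for other ladders because they are unoccupied. During the visit, the only rungs returned on level $b$ are the successive values of $s_b$, and these increase. By (∗), the rungs above $s_b$ still have total mass at most $\theta$. On level $B$, the rung $s_B$ advances before every answer, so the same bound holds with $s_B$ included. Hence the stack is safe.

By Lemma 6, each visit on a level $b<B$ makes more than $m/2$ recursive visits. Each visit on level $B$ answers $m-1\ge m/2$ queries. The oracle therefore answers at least $(m/2)^B$ queries, whatever the method does. This proves Proposition 2. ∎
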